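# When can the strengths of AIC and BIC be shared? How the errors decide the conflict between identification and estimation

Claude

*Autonomous unpublished manuscript*

## Summary

With normal errors, no consistent model selection rule estimates the regression function at the minimax rate (Yang, 2005). Is this conflict intrinsic to model selection, or does it depend on the errors? We give a necessary and sufficient condition for bounded unimodal error densities, with no smoothness assumption. Consistency and minimax-rate optimality are compatible if and only if the errors are bounded and each end of their support accounts for a fixed fraction of the squared Hellinger distance between nearby translates. In that case the minimax rate is attained by a rule that never overfits. For log-concave errors, possibly dependent, we find the smallest worst-case risk compatible with a given overfitting probability, for every design and sample size, up to a factor depending only on the dimension. Finally, among all error distributions with finite variance, consistency forces least squares after selection to lose the rate $1/n$ exactly when the Fisher information is finite.

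*Some key words:* AIC; BIC; Consistency; Hellinger distance; Log-concavity; Minimax-rate optimality; Model selection; Nonregular regression.

## 1. Introduction

### 1·1. *Motivation*

The criterion BIC (Schwarz, 1978) finds the true model with probability tending to one, while AIC (Akaike, 1973) estimates the regression function at the minimax rate. Theorem 1 of Yang (2005) shows that, under normal errors, no selection rule has both properties: for a consistent rule, $n$ times the worst-case risk diverges.

The theorem is often read as a general principle. However, its proof and its extensions rely on regular likelihoods, and do not say where the principle stops. For irregular errors the minimax rate is faster than $1/n$ and need not have a simple form, so even the benchmark is unclear. Nor does the theorem say how much accuracy must be given up for a given protection against overfitting. We address both questions.

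### 1·2. *Formulation of the problem*

Let
$$Y_i=f(x_i)+\varepsilon_i\quad(i=1,\ldots,n),$$
where the design is fixed and the distribution of $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_n)$ is known. The candidate models are finitely many finite-dimensional linear spaces $\mathcal F_k$. As in subset and order selection, the list is closed under intersection and has a largest member $\mathcal F$, of dimension $p$. Its smallest member is $\mathcal F_0\ne\mathcal F$. The true model is the smallest one containing $f$.

We take the design to be of full rank and identify $f$ with $\theta=(f(x_1),\ldots,f(x_n))$. The models then become subspaces $V_0\subset V_k\subset V$ of $\mathbb R^n$. Put $\|v\|^2=n^{-1}\sum v_i^2$, and let $d_k(v)$ be the distance in this norm from $v$ to $V_k$.

A procedure $\delta$, possibly randomised, returns a model $\hat k$ and an estimate $\hat\theta\in V_{\hat k}$. We allow any estimate in the selected model, since least squares can be suboptimal for reasons unrelated to selection. Let
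$$R_n(\delta)=\sup_{\theta\in V}E_\theta\|\hat\theta-\theta\|^2,$$
and let $R_n^*$ be the infimum of this quantity over all estimators.

**Definition 1.** *A procedure is consistent if, for each $f\in\mathcal F$, it selects the true model with probability tending to one. It is minimax-rate optimal if $R_n(\delta)=O(R_n^*)$. It overfits when the selected model has larger dimension than the true model.*

### 1·3. *What is known about the conflict*

Leeb & Pötscher (2008) extended Yang's theorem to all sparse estimators and to smooth error densities with finite Fisher information. Their argument uses contiguity, whose role is also discussed by Casella & Consonni (2009). Versions for exponential families and for mixtures are discussed by van der Pas & Grünwald (2018) and Nguyen & Nguyen (2025), and the former expect the conflict to hold much more widely. Song & Cheng (2018) study a related trade-off for false discoveries in high dimensions.

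Positive results have been obtained by changing the criterion, to cumulative risk (van Erven et al., 2012) or to risk at data-dependent sample sizes (Kirichenko & Grünwald, 2020). We keep the original criterion. For it, we know of no earlier necessary and sufficient condition on the errors.

### 1·4. *Estimation with irregular errors*

Rates of estimation in nonregular problems are usually expressed through the Hellinger distance (Le Cam, 1973; Ibragimov & Has'minskii, 1981). For unimodal location families, Compton & Valiant (2025) attain the Hellinger bound with a logarithmic loss in sample size. For regression, see Yi & Neykov (2024) and Compton & Schramm (2026). These results do not settle our question. The cost of consistency can diverge arbitrarily slowly, so any unbounded loss in the benchmark could hide it.

## 2. When are consistency and minimax-rate optimality compatible?

*Assumption 1.* For all large $n$:

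(i) the smallest eigenvalue of $n^{-1}X'X$ is bounded away from zero, where $X$ is the design matrix of a fixed basis of $\mathcal F$;

(ii) $\mathcal F_0$ contains the constants, and $\max_i|v_i|\le B\|v\|$ for all $v\in V$ and a fixed $B$.

*Assumption 2.* The errors are independent, with a common bounded density $g$ that is unimodal, in the sense that $g(y)\ge\min\{g(x),g(z)\}$ for $x\le y\le z$. Also, $E|\varepsilon_1|^\nu<\infty$ for some $\nu>0$.

Assumption 1 holds for a nondegenerate design with bounded regressors and an intercept. Assumption 2 permits asymmetry, Cauchy tails, and infinitely many jumps or cusps. Define
$$h(t)=\int\{g^{1/2}(y+t)-g^{1/2}(y)\}^2dy,\qquad m(t)=\mathrm{pr}\{g(\varepsilon_1+t)=0\}.$$
For $t>0$, $m(t)$ is the mass within distance $t$ of the upper end of the support, and is zero if that end is infinite. Similarly, $m(-t)$ refers to the lower end.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent:*

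(a) *some procedure is consistent and minimax-rate optimal;*

(b) *some procedure is consistent, is minimax-rate optimal, and has overfitting probability zero at every $\theta$;*

(c) *with $t$ ranging over both signs,*
$$\liminf_{t\to0}\frac{m(t)}{h(t)}>0.\tag{1}$$

**Corollary 1.** *Under Assumptions 1 and 2, if the errors are unbounded above or below, then every consistent procedure has $\limsup R_n(\delta)/R_n^*=\infty$.*

*Remark 1.* The procedure in (b) is simple. Choose a model of least dimension that admits a fit with all residuals in the support of $g$, and report such a fit. Condition (1) holds for uniform and semicircular errors. It fails for exponential errors and for the density proportional to $(1-y^2)_+$; see Corollary 2. Thus neither irregularity nor boundedness is enough to remove the conflict.

*Remark 2.* The proof that (a) implies (c) uses consistency only through $\mathrm{pr}(\hat\theta\in V_0)\to1$ at one function in $\mathcal F_0$. It therefore covers sparse estimators, and any list of models, finite or not, containing a nested pair that satisfies Assumption 1.

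*Remark 3.* Knowledge of the error distribution matters in (b). Suppose that the errors are uniform on $[-\sigma,\sigma]$, with $\sigma\in[1/2,1]$ unknown. The minimax rate is still $n^{-2}$, because the fit minimising the largest absolute residual has all its residuals in the support. However, if $\max|v_i|\le K/n$, the density of the data at $(\theta,\sigma)=(v,1-K/n)$ is at most $(1-K/n)^{-n}$ times that at $(0,1)$. A consistent rule therefore selects $V_0$ at the former point with probability tending to one. Since $K$ is arbitrary, it loses the rate $n^{-2}$.

Theorem 1 leaves no middle ground. If the overfitting probability can tend to zero at no cost in rate, then it can be made exactly zero at no cost in rate.

## 3. How much does consistency cost?

Let $R_n^*(\alpha)$ be the infimum of $R_n(\delta)$ over procedures whose overfitting probability is at most $\alpha$ at every $\theta$. We now drop Assumptions 1 and 2, and suppose only that $\varepsilon$ has a log-concave density $q$ on $\mathbb R^n$. For $0<s\le1/2$, put
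$$\Lambda_s(v)=-\log\int q(y)^{1-s}q(y+v)^s\,dy,\qquad \mathcal K_s=\{v\in V:\Lambda_s(v)\le1\}.$$
For $0<\alpha\le e^{-2}$, write $L=\log(1/\alpha)$ and
$$\Psi(\alpha)=\sup_{v\in\mathcal K_{1/2}}\|v\|^2+\sup_{v\in\mathcal K_{1/L}}d_0(v)^2.\tag{2}$$
The choice of an exponent of order $1/L$ comes from the work of Pensia et al. (2024) on testing two simple hypotheses.

**Theorem 2.** *There is a universal constant $C$ such that, for every log-concave $q$, every design, every $n$ and every $0<\alpha\le e^{-2}$,*
$$\frac{\Psi(\alpha)}{131}\le R_n^*(\alpha)\le Cp^2\log^2(2p)\,\Psi(\alpha).\tag{3}$$
*The lower bound holds for the worst-case risk of any estimator with $\mathrm{pr}_{\theta_0}(\hat\theta\in V_0)\ge1-\alpha$ at a single $\theta_0\in V_0$. Both bounds hold for $R_n^*$ if the second term in (2) is deleted.*

The upper bound is attained as follows. Among the models whose maximised likelihood is at least $4^{-p}\alpha^2$ times that of the largest model, choose one of least dimension. Then project onto it the maximum likelihood estimate from the largest model. Choosing the simplest model compatible with a confidence set is an old idea; see Donoho (1988).

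*Remark 4.* For independent $N(0,\sigma^2)$ errors, $\Lambda_s(v)=s(1-s)n\|v\|^2/(2\sigma^2)$, so that $\Psi(\alpha)\ge2\sigma^2L/n$. The lower bound involves only two nested models. Letting $\alpha\to0$ therefore recovers Theorem 1 of Yang (2005) under its original assumptions. In this case the logarithmic cost is of the kind familiar from Brown & Low (1996).

Other errors give different costs. We write $\asymp$ for equality up to factors that do not depend on $n$ or $\alpha$.

**Corollary 2.** *Let Assumption 1 hold. Let the errors be independent and, up to a known translation, either beta with parameters $1\le a\le b<\infty$, or gamma with shape $a\ge1$, in which case put $b=\infty$. Define*
$$\psi_n(L)=\begin{cases}(L/n)^{2/a}&(a<2),\\ L/(n\log n)&(a=2),\\ L/n&(a>2).\end{cases}$$
*For large $n$ and $2\le L\le n^{1/2}$,*
$$R_n^*\asymp\psi_n(1),\qquad R_n^*(\alpha)\asymp\min\{\psi_n(L),\,n^{-2/b}\}.$$
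*Condition (1) holds if and only if $a=b<2$. In all other cases, $R_n(\delta)/R_n^*\to\infty$ for every consistent procedure.*

For example, the risk is inflated by a factor of order $L$ for normal errors, $L^2$ for exponential errors and $\min(L,\log n)$ for beta$(2,2)$ errors. For uniform errors the factor is bounded.

## 4. The rate $1/n$ is lost exactly when the Fisher information is finite

Yang's theorem can also be read literally, as the statement that $nR_n(\delta)\to\infty$ when consistent selection is followed by least squares. In this form its range of validity can be found with no condition on shape, and without assuming a density. Let $I=\int(g')^2/g$ if the errors have an absolutely continuous density $g$, and let $I=\infty$ otherwise.

**Theorem 3.** *Let Assumption 1 hold, and let the errors be independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$. Consider procedures that use least squares in the selected model. Then $nR_n(\delta)\to\infty$ for every consistent $\delta$ if and only if $I<\infty$. If $I=\infty$, some consistent $\delta$ satisfies*
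$$\limsup_{n\to\infty}nR_n(\delta)\le p\sigma^2.$$

The sufficiency of $I<\infty$ is essentially due to Leeb & Pötscher (2008); the new part is the converse. When $I=\infty$, consistent selection can be asymptotically as safe as fitting the largest model by least squares. This does not contradict Corollary 1, since $1/n$ is then not the minimax rate.

## Appendix

### *Proofs*

*Preliminaries.* The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the error distribution, $p$ and $B$, except in Lemma A2 and the proof of Theorem 2, where they are universal. Minimisers and maximisers are chosen measurably.

We use Le Cam's two-point bound. If the laws of $Y$ at $\theta$ and $\theta+v$ have Hellinger affinity $A$, then the minimum of their densities has integral at least $A^2/2$. The two losses sum to at least $\|v\|^2/2$, so
$$R_n^*\ge A^2\|v\|^2/8.\tag{A1}$$

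Assumption 1 has three consequences. Put $\gamma=1/(4B^2)$.

(D1) Each nonzero $v\in V$ has at least $3\gamma n$ coordinates with $|v_i|\ge\|v\|/2$. This holds because these coordinates contribute at least $3n\|v\|^2/4$ to $\sum v_i^2$. At least $\gamma n$ of them have a common sign.

(D2) There is $w\in V$ with $0\le w_i\le1$ and $d_0(w)=1/(2B)$. Take $w_i=(1+\varphi_i/B)/2$, where $\varphi\in V$ is orthogonal to $V_0$ and $\|\varphi\|=1$.

(D3) A procedure is consistent if its risk and overfitting probability tend to zero. Indeed, $d_k(\theta)$ is bounded away from zero when $f\notin\mathcal F_k$, and a model containing $f$ is either the true model or has larger dimension.

Under Assumption 2, $h$ is even, continuous, and positive away from zero. The triangle inequality and the bound $2\sup g$ on the total variation of $g$ give
$$h(jt)\le j^2h(t)\quad(j=1,2,\ldots),\qquad h(t)\le2|t|\sup g.\tag{A2}$$
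Moreover, $h$ is nondecreasing in $|t|$. To see this, note that the sets $J_x=\{g^{1/2}>x\}$ are nested intervals. The length of $J_x\cap(J_z-t)$ is therefore nonincreasing in $|t|$, and its integral over $x,z>0$ is $1-h(t)/2$.

Fix an interval $[y_*,y_*+2\Delta]$, with $\Delta>0$, on which $g\ge c_0>0$, and put $G=\sup g/c_0$. By unimodality,
$$g(z)\ge g(y)/G\quad\text{if } y_*\le z\le y\ \text{ or }\ y\le z\le y_*+2\Delta.\tag{A3}$$

Call $t\in(0,1]$ *regular* if $h(u)/u^{1/2}\ge h(t)/t^{1/2}$ for all $u\in[t,1]$. The device is akin to Pólya peaks. Any minimiser of $h(u)/u^{1/2}$ over an interval $[x,1]$ is regular. By (A2), the regular points therefore accumulate at zero, and they form a closed subset of $(0,1]$ containing 1. If $t_1<t_2$ are regular and no regular point lies between them, then
$$h(t_1)/t_1^{1/2}=h(t_2)/t_2^{1/2}.\tag{A4}$$
Indeed, the minimum over $[x,1]$ equals the right-hand side for every $x\in(t_1,t_2)$, and we may let $x\downarrow t_1$.

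The next lemma shows that the Hellinger rate is attained, with no logarithmic loss, at the sample sizes corresponding to regular points. It uses the tournament method of Le Cam (1973) and Birgé (2006), a bounded test statistic in the spirit of Baraud et al. (2017), and an initial fit of the type of Rousseeuw (1984).

**Lemma A1.** *Under Assumptions 1 and 2, if $t$ is regular and sufficiently small and $n=\lceil1/h(t)\rceil$, then $R_n^*\le Ct^2$.*

*Proof.* Note that $1\le nh(t)\le2$, and that $t\ge c/n$ by (A2).

We first localise $\theta$. Let $Q(z)$ be the least $x\ge0$ such that at most $\gamma n$ of the $|z_i|$ exceed $x$. Let $\check\theta$ minimise $Q(Y-\cdot)$ over $V$, and write $Q=Q(\varepsilon)$. By (D1), any $\theta'$ with $Q(Y-\theta')\le Q$ has an index $i$ at which $|\theta'_i-\theta_i|\ge\|\theta'-\theta\|/2$, $|\varepsilon_i|\le Q$ and $|Y_i-\theta'_i|\le Q$. Hence $\check\theta$ exists and $\|\check\theta-\theta\|\le4Q$. Since $\mathrm{pr}(Q>x)\le2^n(Cx^{-\nu})^{\gamma n}$, there is a constant $x_0\ge1$ with
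$$E(Q^21_{\{Q>x_0\}})\le Ce^{-n}\le Ct^2.\tag{A5}$$

Next we construct tests. Let $\phi_0,\phi_1,\phi$ be square roots of densities on $\mathbb R$. Put $\omega=(\phi_1-\phi_0)/(2\phi_0+\phi_1)$, with $0/0=0$. Pointwise,
$$\phi_0^2\omega\le\phi_0(\phi_1-\phi_0)/3,\qquad|\phi_0\omega|\le|\phi_1-\phi_0|/2,\qquad\omega\le1.$$
Write $\phi^2=\phi_0^2+2\phi_0(\phi-\phi_0)+(\phi-\phi_0)^2$. With $\|\cdot\|_2$ the norm of $L^2(\mathbb R)$, we obtain
$$\begin{aligned}\int\phi^2\omega&\le-\tfrac16\|\phi_1-\phi_0\|_2^2+\|\phi-\phi_0\|_2\|\phi_1-\phi_0\|_2+\|\phi-\phi_0\|_2^2\\&\le-\tfrac1{12}\|\phi_1-\phi_0\|_2^2+4\|\phi-\phi_0\|_2^2.\end{aligned}\tag{A6}$$
Say that $\theta'$ beats $\theta''$ if
$$\prod_{i=1}^n\frac{g^{1/2}(Y_i-\theta''_i)+2g^{1/2}(Y_i-\theta'_i)}{2g^{1/2}(Y_i-\theta''_i)+g^{1/2}(Y_i-\theta'_i)}\ge1,$$
where a factor $0/0$ is read as 1. Each factor has the form $1+\omega$. Of any two points, at least one beats the other.

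Take a cubic lattice in $(V,\|\cdot\|)$ with mesh $t/(Bp^{1/2})$. A lattice point $\theta^\circ$ nearest to $\theta$ has $\max_i|\theta_i^\circ-\theta_i|\le t$. Let $x=\|\theta'-\theta^\circ\|$ lie in $[t,8x_0+2]$. By (D1), (A2), monotonicity of $h$ and regularity of $t$,
$$\sum_ih(\theta_i'-\theta_i^\circ)\ge3\gamma nh(x/2)\ge c(x/t)^{1/2}.$$
Since $\sum_ih(\theta_i^\circ-\theta_i)\le2$, Markov's inequality and (A6) give
$$\mathrm{pr}_\theta(\theta'\text{ beats }\theta^\circ)\le\exp\{8-c(x/t)^{1/2}\}.\tag{A7}$$

Let $\mathcal N$ be the set of lattice points within $4x_0+1$ of $\check\theta$. For $\theta'\in\mathcal N$, let $D(\theta')$ be the largest distance from $\theta'$ to a point of $\mathcal N$ that beats it. Let $\tilde\theta$ minimise $D$ over $\mathcal N$.

If $Q\le x_0$, then $\theta^\circ\in\mathcal N$. As one of $\tilde\theta$ and $\theta^\circ$ beats the other, $\|\tilde\theta-\theta^\circ\|\le D(\theta^\circ)\le8x_0+2$. At most $Cj^p$ lattice points lie within $(j+1)t$ of $\theta^\circ$, so (A7) yields
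$$E(\|\tilde\theta-\theta^\circ\|^21_{\{Q\le x_0\}})\le t^2+Ct^2\sum_{j\ge1}j^{p+2}e^{-c\surd j}\le Ct^2.$$
If $Q>x_0$, then $\|\tilde\theta-\theta\|\le9Q$, and (A5) applies. All the bounds are uniform in $\theta$. □

*Proof of Theorem 1.* Clearly (b) implies (a).

*Proof that* (c) *implies* (b). By (1), the support of $g$ is a bounded interval $[l,r]$. For $0<t\le u\le\Delta$, (A3) gives
$$m(u)=\frac ut\int_0^tg(r-xu/t)\,dx\ge\frac{u}{Gt}\,m(t),$$
and the same holds at the lower end. The function $\mu(t)=\min\{m(t),m(-t)\}$ is nondecreasing, and hence $\mu(u)\ge c(u/t)\mu(t)$ for $0<t\le u\le r-l$. Let $t_n>0$ solve $nh(t_n)=1$, so that $t_n\to0$. By (1), for large $n$,
$$n\mu(u)\ge cu/t_n\quad(t_n\le u\le r-l).$$

The set $\mathcal C=\{\theta'\in V:l\le Y_i-\theta'_i\le r\text{ for all }i\}$ contains $\theta$ almost surely. Choose a model of least dimension that meets $\mathcal C$, and take $\hat\theta\in\mathcal C\cap V_{\hat k}$. This procedure never overfits. Its loss is at most $D^2$, where $D=\sup_{\theta'\in\mathcal C}\|\theta'-\theta\|\le r-l$.

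Cover the unit sphere of $V$ by at most $C$ balls of radius $1/(4B)$ centred on it. To each centre, (D1) assigns a sign and a set of at least $\gamma n$ indices. Suppose that $D>4u$. Then, for some $\theta'\in\mathcal C$ and one of these sets, the differences $\theta_i-\theta'_i$ all have the assigned sign and exceed $u$ in absolute value. None of the errors indexed by that set can then lie within $u$ of the corresponding end of the support. Thus
$$\mathrm{pr}(D>4u)\le Ce^{-\gamma n\mu(u)}\le Ce^{-cu/t_n}\quad(t_n\le u\le r-l),$$
and $R_n(\delta)\le Ct_n^2$.

A shift of every coordinate by $t_n$ has affinity $\{1-1/(2n)\}^n\ge1/2$, so $R_n^*\ge t_n^2/32$ by (A1). Consistency follows from (D3).

*Proof that* (a) *implies* (c). Replacing $Y$ by $-Y$ reverses signs, so it suffices to prove (1) for $t\downarrow0$. We show that $g$ must fall by arbitrarily large factors over short distances, and then that these falls converge to an end of its support.

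For $M\ge4G$ and $u>0$, define
$$E_M(u)=\{y:g(y+u)<g(y)/M\},\qquad S_M(u)=\int_{E_M(u)}g,\qquad H_M(u)=\sup_{E_M(u)}g,$$
where an empty supremum is zero. If $y\in E_M(u)$, unimodality makes $g$ nonincreasing on $[y+u,\infty)$. Hence $E_M(u)$ and $H_M(u)$ are nondecreasing in $u$.

*Step 1.* We show that
$$S_M(u)\le2uH_M(u),\qquad uH_M(u)\le16Gh(u)\qquad(0<u\le\Delta).\tag{A8}$$
Consider the points of a progression $y+ju$, $j\in\mathbb Z$, that lie in $E_M(u)$. From each such point to the next, $g$ falls by a factor of at least $M$. The values of $g$ at these points therefore sum to at most $2H_M(u)$. Integration over $y\in[0,u)$ gives the first inequality.

For the second, let $y\in E_M(u)$. By (A3), $y+u>y_*+2\Delta$, and so $y-u>y_*$. A second use of (A3) gives
$$g(z)\ge g(y)/G\quad(y-u\le z\le y).\tag{A9}$$
For these $z$, $g(z+2u)\le g(y+u)<g(y)/(4G)$. Thus $4h(u)\ge h(2u)\ge ug(y)/(4G)$, as required.

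*Step 2.* Let $\delta$ be as in (a). For small regular $t$ and $n=\lceil1/h(t)\rceil$, Lemma A1 gives $R_n(\delta)\le C_0t^2$ for some $C_0$. Fix an integer $K$ with $K^2>8B^2C_0$. We claim that, for each $M$,
$$nS_M(Kt)>1/4\quad\text{for all sufficiently small regular }t.\tag{A10}$$
The argument is a partial form of the contiguity criterion of Oosterhoff & van Zwet (1979).

Suppose that (A10) fails along a sequence $t\to0$. Let the true parameter be $v=Ktw$, with $w$ from (D2). Put
$$\xi_i=\{g(\varepsilon_i+v_i)/g(\varepsilon_i)\}^{1/2}-1,\qquad Z=\prod_i(1+\xi_i)^2,$$
so that $Z$ is the likelihood ratio of $0$ to $v$. We have $E\xi_i=-h(v_i)/2$, $E\xi_i^2\le h(v_i)$ and $\sum h(v_i)\le2K^2$. Hence $\sum\xi_i$ and $\sum\xi_i^2$ are bounded in probability.

With probability at least $3/4$, no $\varepsilon_i$ lies in $E_M(Kt)$. On this event $1+\xi_i\ge M^{-1/2}$ for all $i$, and so $\log Z\ge2\sum\xi_i-C_M\sum\xi_i^2$ for a constant $C_M$. There is therefore an $\eta>0$, not depending on $t$, with $\mathrm{pr}_v(Z\ge\eta)\ge2/3$. By consistency at $f=0$, eventually
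$$\mathrm{pr}_v(\hat\theta\notin V_0)\le\tfrac13+\eta^{-1}\mathrm{pr}_0(\hat\theta\notin V_0)\le\tfrac12.$$
Then $R_n(\delta)\ge d_0(v)^2/2=K^2t^2/(8B^2)>C_0t^2$, a contradiction.

*Step 3.* We pass from regular points to all points. In this step the constants may depend on $K$, but not on $M$. By (A8) and (A10), $H_M(Kt)\ge h(t)/(16Kt)$ for small regular $t$.

For any small $t$, let $t_1\le t\le t_2$ be the nearest regular points on each side. Both tend to zero with $t$. By (A8) and (A2),
$$\frac{h(t_1)}{16Kt_1}\le H_M(Kt_1)\le H_M(Kt_2)\le\frac{16GKh(t_2)}{t_2}.$$
With (A4), this gives $t_2/t_1\le C$, and hence $h(t_1)\ge ch(t_2)\ge ch(t)$. Therefore $H_M(Kt)\ge H_M(Kt_1)\ge ch(t)/t$. By (A2), there are $\kappa>0$, not depending on $M$, and $\tau(M)>0$ such that
$$H_M(u)\ge2\kappa h(u)/u\qquad(0<u\le\tau(M)).\tag{A11}$$

*Step 4.* Put $M_0=\max(4G,32G/\kappa)$. Fix $0<u\le\min\{\Delta,\tau(M_0)\}$, and let $u_j=2^{-j}u$ for $j\ge0$. Choose $M_j\ge M_0$ tending to infinity so slowly that $u_j\le\tau(M_j)$. By (A11), there are points $y_j\in E_{M_j}(u_j)$ with $g(y_j)\ge\kappa h(u_j)/u_j$. By (A2) and (A8),
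$$g(y_{j+1})\ge\frac{\kappa h(u_j)}{2u_j}\ge\frac{\kappa g(y_j)}{32G}\ge\frac{g(y_j)}{M_j}>g(y_j+u_j).$$
Since $g$ is nonincreasing on $[y_j+u_j,\infty)$, it follows that $y_{j+1}<y_j+u_j$. Thus $y_j+u_j<y_0+2u$ for all $j$.

For $z\ge y_0+2u$ we now have $g(z)\le g(y_j+u_j)\le\sup g/M_j\to0$, and so $g(z)=0$. Finally, (A9) and (A2) give
$$m(3u)\ge\int_{y_0-u}^{y_0}g\ge\frac{\kappa h(u)}G\ge\frac{\kappa h(3u)}{9G}.$$
This proves (1). Corollary 1 follows because $m$ vanishes on one side of zero when the errors are unbounded. □

For Theorem 2, take the upper semicontinuous version of $q$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Lambda_s$ is convex. It is nonnegative and $\Lambda_s(0)=0$. Also, $e^{-\Lambda_s}$ is continuous and vanishes at infinity, being a convolution of functions in conjugate Lebesgue spaces. Thus $\mathcal K_s$ is a compact convex neighbourhood of zero in $V$.

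The next lemma turns the two-point quantity $\Lambda_s$ into a bound on a whole likelihood region. The use of an integrated likelihood ratio follows Ibragimov & Has'minskii (1981).

**Lemma A2.** *Let $N$ be a nonzero seminorm on $V$, and let $\rho=\sup_{\mathcal K_s}N$. For $\beta\ge0$, put*
$$W(v)=\{q(\varepsilon+v)/q(\varepsilon)\}^s,\qquad D=\sup\{N(v):v\in V,\ W(v)\ge e^{-\beta}\}.$$
*Then $ED^2\le C\{\beta+p\log(2p)\}^2\rho^2$.*

*Proof.* Let $J(v)=\inf\{x>0:v\in x\mathcal K_s\}$, and normalise Lebesgue measure on $V$ so that $\mathcal K_s$ has volume one. By convexity, $\Lambda_s\le J$ on $\mathcal K_s$ and $\Lambda_s\ge J$ outside it. Also, $N\le\rho J$ and $EW(v)=e^{-\Lambda_s(v)}$.

Let $0<\eta\le1$ and $v\in\eta\mathcal K_s$. The variable $1-s+sW(v)^{1/s}-W(v)$ is nonnegative, and its mean is at most $1-e^{-\Lambda_s(v)}\le\eta$. It exceeds $1/4$ when $W(v)<1/4$, so $\mathrm{pr}\{W(v)<1/4\}\le4\eta$. By Fubini's theorem and Markov's inequality, the set
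$$U=\{v\in\eta\mathcal K_s:W(v)\ge1/4\}$$
has volume at least $\eta^p/2$ with probability at least $1-8\eta$.

Suppose that this occurs and that $D>(2x+1)\rho$, where $x\ge1$. Take $v^*$ with $W(v^*)\ge e^{-\beta}$ and $N(v^*)>(2x+1)\rho$. On $(v^*+U)/2$ we have $J\ge N/\rho>x$ and, by log-concavity, $W\ge e^{-\beta/2}/2$. Hence
$$\int_{J>x}W\ge2^{-p-2}\eta^pe^{-\beta/2}.$$
On the other hand,
$$E\int_{J>x}W\le e^{-x/2}\int_Ve^{-J/2}=2^pp!\,e^{-x/2}.$$
By Markov's inequality,
$$\mathrm{pr}\{D>(2x+1)\rho\}\le8\eta+4(4p/\eta)^pe^{(\beta-x)/2}.$$
For $z\ge0$, take $\eta=e^{-z}$ and $x=\beta+2p\log(4p)+2(p+1)z$. The right-hand side is then $12e^{-z}$, and integration completes the proof. □

*Proof of Theorem 2.* Write $\Psi_1$ and $\Psi_2$ for the two terms in (2), and put $s=1/L$. By (A1), $R_n^*\ge e^{-2}\Psi_1/8\ge\Psi_1/60$.

Suppose that the event $A=\{\hat\theta\in V_0\}$ has probability at least $1-\alpha$ at $\theta_0\in V_0$. Let $v\in\mathcal K_s$ and $\theta=\theta_0+v/2$. Hölder's inequality, applied on $A$ and on its complement, gives
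$$e^{-1/2}\le e^{-\Lambda_s(v/2)}\le\mathrm{pr}_\theta(A)^{1-s}+\alpha^s\le\mathrm{pr}_\theta(A)^{1/2}+e^{-1}.$$
The risk at $\theta$ is therefore at least $(e^{-1/2}-e^{-1})^2d_0(v)^2/4\ge d_0(v)^2/71$. The lower bound follows from $\max(\Psi_1/60,\Psi_2/71)\ge\Psi(\alpha)/131$.

For the upper bound, let $\tilde\theta$ maximise $q(Y-\cdot)$ over $V$, and put
$$\mathcal C=\{\theta'\in V:q(Y-\theta')\ge4^{-p}\alpha^2q(Y-\tilde\theta)\}.$$
The coverage of $\mathcal C$ follows from an elementary form of information concentration (Bobkov & Madiman, 2011). Given the component of $\varepsilon$ orthogonal to $V$, its component $\zeta$ in $V$ has a log-concave density $\pi$, with a mode $z_0$. The ratio $q(Y-\tilde\theta)/q(Y-\theta)$ equals $\pi(z_0)/\pi(\zeta)$, whose square root has conditional mean
$$\int_V\{\pi(z_0)\pi(z)\}^{1/2}dz\le\int_V\pi\{(z_0+z)/2\}\,dz=2^p.$$
Thus $\mathrm{pr}_\theta(\theta\notin\mathcal C)\le\alpha$.

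Let $\hat k$ be a model of least dimension meeting $\mathcal C$. It overfits with probability at most $\alpha$. Let $\hat\theta$ be the orthogonal projection of $\tilde\theta$ on $V_{\hat k}$. For any $\theta'\in\mathcal C\cap V_{\hat k}$,
$$\|\hat\theta-\theta\|^2\le\|\tilde\theta-\theta\|^2+d_{\hat k}(\theta)^2\le\|\theta-\tilde\theta\|^2+d_0(\theta-\theta')^2.$$
Lemma A2 with exponent $1/2$, $N=\|\cdot\|$ and $\beta=0$ bounds the mean of the first term by $Cp^2\log^2(2p)\Psi_1$. This also proves the upper bound for $R_n^*$. With exponent $s$, we have $W(\theta-\theta')\ge(4^{-p}\alpha^2)^s\ge e^{-p-2}$. Lemma A2 with $N=d_0$ and $\beta=p+2$ therefore bounds the mean of the second term by $Cp^2\log^2(2p)\Psi_2$. □

*Proof of Corollary 2.* The densities are log-concave, and $\Lambda_s(v)=\sum\lambda_s(v_i)$, where $\lambda_s$ is the corresponding function for one observation. Put $T(s)=\max\{|t|:n\lambda_s(t)\le1\}$.

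If $n\lambda_s(t)\le1$, then $tw\in\mathcal K_s$, with $w$ from (D2). If $v\in\mathcal K_s$, then (D1) and convexity give $n\lambda_s(\pm\gamma\|v\|/2)\le1$ for one choice of sign. The suprema of $\|v\|$ and $d_0(v)$ over $\mathcal K_s$ therefore both lie between $T(s)/(2B)$ and $2T(s)/\gamma$. The Cauchy–Schwarz inequality gives $\lambda_s\le2\lambda_{1/2}$, so $T(1/2)\le2T(s)$. By Theorem 2,
$$R_n^*\asymp T(1/2)^2,\qquad R_n^*(\alpha)\asymp\Psi(\alpha)\asymp T(1/L)^2.$$

To evaluate $\lambda_s$, write $x=g(y)$ and $z=g(y+t)$, so that
$$1-e^{-\lambda_s(t)}=\int\{(1-s)x+sz-x^{1-s}z^s\}\,dy.$$
The integrand is at least $s(x^{1/2}-z^{1/2})^2$, by the arithmetic–geometric mean inequality. It equals $(1-s)x$ if $z=0$, and is at most $s\{x\log(x/z)-x+z\}$ if $z>0$. Hence
$$\max\{sh(t),m(t)/2\}\le1-e^{-\lambda_s(t)}\le m(t)+s\int_{z>0}\{x\log(x/z)-x+z\}\,dy.$$

Let $\chi(t)$ be $|t|^a$, $t^2\log(1/|t|)$ or $t^2$, according as $a<2$, $a=2$ or $a>2$. The last integral is $O\{\chi(t)\}$. Indeed, by scaling, the points within $2|t|$ of a finite endpoint contribute $O(|t|^a)$. Elsewhere $x/z$ is bounded above and below, and the integrand is $O\{x\log^2(x/z)\}$. This is $O(t^2u^{a'-3})$ at distance $u$ from an endpoint with parameter $a'>1$, and $O(t^2x)$ away from such endpoints.

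Conversely, $h(t)\ge c\chi(t)$. For $a<2$ this follows from $h(t)\ge m(-|t|)$, and for $a>2$ from (A2). For $a=2$, the integrand of $h$ is at least $ct^2/u$ at distances $u\in[2|t|,c]$ from the lower endpoint.

Thus $\lambda_s(t)\asymp s\chi(t)+m(t)$ for small $|t|$, uniformly in $s\le1/2$, and $h\asymp\chi$. The smaller of $m(t)$ and $m(-t)$ is of order $|t|^b$ for beta errors, and is zero for gamma errors. This gives the assertion about (1), and solving for $T(s)$ gives the rates.

For the last assertion, apply the lower bound of Theorem 2 at $\theta_0=0$, with $\alpha$ the larger of $\mathrm{pr}_0(\hat\theta\notin V_0)$ and $e^{-\surd n}$. Consistency gives $L\to\infty$. Unless $a=b<2$, we also have $n^{-2/b}/\psi_n(1)\to\infty$. □

*Proof of Theorem 3.* Suppose that $I<\infty$. If $\sum v_i=0$, $\sum v_i^2$ is constant and $\max|v_i|\to0$, then the laws at $v$ are contiguous to those at $0$ (Hájek & Šidák, 1967, Ch. VI). Take $v=Kn^{-1/2}\varphi$, with $\varphi$ from (D2). A consistent rule then has $\mathrm{pr}_v(\hat\theta\in V_0)\to1$, so $\liminf nR_n(\delta)\ge K^2$ for every $K$.

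Suppose that $I=\infty$. By Huber (1981, Ch. 4, Theorem 4.2), the ratio $\{E\psi'(\varepsilon_1)\}^2/E\psi(\varepsilon_1)^2$ is unbounded over continuously differentiable $\psi$ of compact support with positive denominator. Smooth, centre and rescale such a function. This gives a bounded $\psi$ with two bounded derivatives, for which $E\psi(\varepsilon_1)=0$, $E\psi'(\varepsilon_1)=1$ and $\tau^2=E\psi(\varepsilon_1)^2$ is as small as we wish.

Let $P$ be the orthogonal projection on $V$, and put $\zeta=P\varepsilon$. Consider the one-step estimator (Bickel, 1975)
$$\tilde\theta=PY+P\psi(Y-PY),$$
where $\psi$ acts coordinatewise. By Taylor's theorem,
$$\tilde\theta-\theta=\zeta+P\psi(\varepsilon-\zeta)=P\psi(\varepsilon)+\Xi,\qquad\Xi=PAP\zeta+Pu,$$
where $A=\mathrm{diag}\{1-\psi'(\varepsilon_i)\}$ and $|u_i|\le C\zeta_i^2$.

Assumption 1(ii) gives $P_{ii}\le B^2/n$ and $\|u\|\le C\|\zeta\|^2$. The squared Frobenius norm of $PAP$ has mean $\mathrm{var}\{\psi'(\varepsilon_1)\}\sum P_{ii}^2=O(1/n)$. Since $nE\|\zeta\|^2=p\sigma^2$, it follows that $n\|\Xi\|^2\to0$ in probability.

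Moreover, $\|\Xi\|\le(1+\sup|\psi'|)\|\zeta\|$. By Lindeberg's theorem, $n\|\zeta\|^2$ converges in law to $\sigma^2\chi_p^2$. It has the same mean as its limit, and so is uniformly integrable. Therefore $nE\|\Xi\|^2\to0$ and $nE\|\tilde\theta-\theta\|^2\to p\tau^2$. This risk does not depend on $\theta$.

Now let $\tau$ tend to zero sufficiently slowly with $n$. We obtain estimators $\tilde\theta\in V$ and positive $\eta_n\to0$ with $nE\|\tilde\theta-\theta\|^2\le\eta_n^2$ for all $\theta$. Select a model of least dimension among those with $nd_k(\tilde\theta)^2\le\eta_n$. By Markov's inequality, the overfitting probability is at most $\eta_n$. Least squares in the selected model has loss at most $d_{\hat k}(\theta)^2+\|\zeta\|^2$, so
$$nR_n(\delta)\le2\eta_n+2\eta_n^2+p\sigma^2.$$
Consistency follows from (D3). □
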